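\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Active Learning with Costs at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guillory and Bilmes showed how to identify one of $n$ objects at an expected
cost within a factor $12\ln(1/\pi_{\min})$ of optimal, for arbitrary question
costs, answer sets and prior $\pi$. In the same setting we approximate the
entire distribution of the cost, and we determine the best factor achievable
in polynomial time. We construct one query tree such that, for every budget
$t$, the probability of spending more than $(e+\epsilon)t\ln n$ is at most
$1+\epsilon$ times the probability that the best tree for that budget spends
more than $t$. The same tree is a $(1+\epsilon)\ln n$ approximation for the
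expected cost and for all $L_p$ norms with $p$ up to a small multiple of
$\ln n$. It is an $(e+\epsilon)\ln n$ approximation for all $L_p$ norms.
Unless $\mathsf P=\mathsf{NP}$, the constants $1$ and $e$ are both optimal,
and the change from one to the other occurs at $p=\Theta(\log n)$.
\end{abstract}

\section{Motivation}

Consider a game of twenty questions in which the guesser pays for each
question. The hidden object is drawn from a known distribution. A referee may
end the game once the bill passes some limit, and the guesser is not told the
limit. If it is low, she should pursue a few likely objects and neglect the
others. If it is high, she should prefer questions that help with every
object. She would like one strategy that does well in both situations, and
that is also cheap on average.

Guillory and Bilmes \cite{gb} studied the average cost of this game as a model
for several problems. In each of them the average tells only part of the story.
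\begin{itemize}
\item \textbf{Active learning.} Labeling stops when money or the annotator's
patience runs out. What matters then is the chance of having finished.
\item \textbf{Search.} An index is often judged by several percentiles of its
lookup time, in addition to the mean and the maximum.
\item \textbf{Coding.} A code with short words on average may still overflow a
buffer much more often than necessary.
\end{itemize}
We give a strategy that is approximately optimal for all of these criteria at
once, with guarantees that depend on neither the costs nor the prior. We also
show that not knowing the limit has an exact price for polynomial time
algorithms: it multiplies the leading term of the approximation factor by $e$.

\section{Preliminaries}

There is a set $H$ of $n\ge2$ objects, and the target is drawn from a positive
distribution $\pi$ on $H$ with least value $\pi_{\min}$. Each of $m$ questions
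$q$ assigns an answer $q(h)$ to every object and has a cost $c_q>0$. The
extreme costs are $c_{\min}$ and $c_{\max}$. Any two objects are separated by
some question. The input consists of the table of answers and the rational
numbers $c_q$ and $\pi(h)$.

The \emph{version space} is the set of objects that agree with the answers
received. A question divides it into \emph{answer classes}. A deterministic
strategy is a \emph{query tree} if it always ends with a single object, and a
\emph{partial tree} if it may stop earlier. For a query tree $T$, let $c_T(h)$
be the total cost paid when the target is $h$. We view $c_T$ as a random
variable under $\pi$ and put
\[
C^*_p=\min_T\|c_T\|_p\quad(1\le p\le\infty),\qquad
\beta(t)=\min_T\Pr[c_T>t].
\]
Thus $C_1^*$ is the optimal expected cost and $C^*_\infty$ is the optimal
worst-case cost. The minimizing trees may vary with $p$ and $t$. Note that
$\beta(t)=1$ for $t<c_{\min}$ and that $\beta(nc_{\max})=0$. Call
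$G\subseteq H$ \emph{$t$-feasible} if some query tree has $c_T(h)\le t$ for
all $h\in G$. The largest mass of a $t$-feasible set is $1-\beta(t)$.

The result we strengthen is the following.

\begin{theorem}[Theorem 2 of \cite{gb}]\label{old}
The cost sensitive greedy tree $T^g$ satisfies
$\E\,c_{T^g}\le12\,C_1^*\ln(1/\pi_{\min})$.
\end{theorem}

The best later factor in terms of $n$ that we know in the literature for this
general setting is $8(1+\ln n)$, due to Zhuo and Nagarajan \cite{zn}. It also
concerns only the expectation.

We need two standard facts. The first turns tail bounds into norm bounds.

\begin{lemma}\label{norm}
Let $X\ge0$, $a>0$ and $b\ge1$. If $\Pr[X>at]\le b\beta(t)$ for all $t>0$,
then $\|X\|_p\le ab\,C_p^*$ for all $1\le p\le\infty$.
\end{lemma}
\begin{proof}
For any $T$ we have $\Pr[X>at]\le b\Pr[c_T>t]$. Integrating against
$pt^{p-1}dt$ gives $\E X^p\le a^pb\,\E c_T^p$. For $p=\infty$ use
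$\beta(C^*_\infty)=0$.
\end{proof}

The second is the greedy set cover bound relative to a fractional solution
\cite{chvatal,kmn}.

\begin{lemma}\label{cover}
Let sets $X_q\subseteq H$ and a measure $\mu$ on $H$ be given. Let $x\ge0$
satisfy $\sum_qc_qx_q\le b$ and be supported on questions of cost at most $b$.
Put $M=\sum_h\mu(h)\min\{1,\sum_{q:h\in X_q}x_q\}$. For any $K>1$ we can find
in polynomial time a set $F$ of questions of total cost at most $(1+\ln K)b$
with $\mu(\bigcup_{q\in F}X_q)\ge(1-1/K)M$.
\end{lemma}
\begin{proof}
Let $A$ be the set covered so far and let $D=M-\mu(A)$. Since
$\sum_qx_q\mu(X_q\setminus A)\ge D$, while $D>0$ some $q$ in the support of
$x$ has $\mu(X_q\setminus A)\ge c_qD/b$. Adding it leaves a deficit of at most
$De^{-c_q/b}$. Stop when $D\le M/K$. The questions before the last cost at
most $b\ln K$, and the last costs at most $b$.
\end{proof}

\section{Budget Independent Bound}

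\begin{theorem}\label{main}
For every $\epsilon>0$ there are $\kappa>0$, $n_0$ and a deterministic
polynomial time algorithm that, on any instance with $n\ge n_0$, returns one
query tree $T$ with all of the following properties.
\begin{enumerate}
\item[(a)] $\Pr[c_T>(e+\epsilon)\,t\ln n]\le(1+\epsilon)\beta(t)$ for every $t>0$.
\item[(b)] $\|c_T\|_p\le(1+\epsilon)\,C_p^*\ln n$ for every $1\le p\le\kappa\ln n$.
In particular, $\E\,c_T\le(1+\epsilon)\,C_1^*\ln n$.
\item[(c)] $\|c_T\|_p\le(e+\epsilon)\,C_p^*\ln n$ for every $1\le p\le\infty$.
\end{enumerate}
\end{theorem}

Since $n\le1/\pi_{\min}$, part (b) already improves the factor in
Theorem~\ref{old}. The tree $T$ is not the greedy tree. It is built in phases
with slowly increasing budgets. A phase with budget $t$ spends about $t\ln k$,
where $k$ is a large constant. About $\ln n/\ln k$ phases with budget at least
$t$ suffice to match the best tree for budget $t$, and over this many phases
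we let the budget grow by a factor $e$.

There are two difficulties. First, the best tree for budget $t$ may fail on
most of the objects, so a phase cannot always shrink the version space by a
factor $k$. We ensure instead that the objects a phase neglects can be ruled
out later at little cost. Second, $\beta(t)$ may be exponentially small, so we
can afford no additive loss of probability. We charge every loss to objects on
which the best tree fails.

Fix a rational $\eta\in(0,1/10]$ and put $\gamma=\eta^2/4$ and
$\delta=\eta^4$. Choose integers $R$ and $k$ with
\[
(1-\gamma/2)^R\le\eta^3/2,\qquad \eta\ln k\ge6R+3,
\]
and define
\[
\lambda=(1+4\eta)\ln k,\qquad
N=\Big\lceil\frac{\ln n}{(1-3\eta)\ln k}\Big\rceil,\qquad
t_i=c_{\min}(1+1/N)^i\quad(i\ge0).
\]
We take $n$ large enough that $n\ge k$, $\eta^2N\ge1$ and $\eta^2\ln n\ge3$.
Then $\lambda(N+1)\le(1+O(\eta))\ln n$. Constants hidden in $O(\eta)$ are
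absolute.

\paragraph{Light sets and plans.}
A phase starts from a version space $S_0$ with an auxiliary measure $v$, chosen
later, such that $v(S_0)\le1$. A set $A\subseteq S_0$ is \emph{light} if
deleting at most one object leaves $v$-measure at most $1/k$. Otherwise it is
\emph{heavy}. Subsets of light sets are light, and any family of disjoint heavy
sets has fewer than $k$ members.

For $V\subseteq S_0$, let $X_q(V)$ be the union of the light answer classes of
$q$ in $V$. We use two observations.
\begin{itemize}
\item[(O1)] If $V'\subseteq V$, then $X_q(V)\cap V'\subseteq X_q(V')$.
\item[(O2)] If the version space is contained in $V$ and we ask all questions
in $F$, the new version space is light or is disjoint from
$\bigcup_{q\in F}X_q(V)$.
\end{itemize}
The second holds because a version space that meets $X_q(V)$ after $q$ has been
asked lies inside one light class.

A question is \emph{$s$-cheap} if its cost is at most $\delta s$. An
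\emph{$s$-vector} is a vector $x\ge0$ supported on $s$-cheap questions with
$\sum_qc_qx_q\le s$. Its coverage of $h$ in $V$ is
$x_V(h)=\sum_{q:h\in X_q(V)}x_q$. We call $V$ \emph{$s$-easy} if it is light,
or if some $s$-vector has $x_V(h)\ge1$ for all but at most one $h\in V$.

An $s$-easy version space can be made light, whatever the answers, at cost at
most $(1+\ln k)s$. If it is not yet light, apply Lemma~\ref{cover} with $K=k$
to the sets $X_q(V)$ and the measure $v$ on $V$ without the exceptional object.
Ask the resulting questions and use (O2). We call this \emph{finishing at level
$s$}.

An \emph{$s$-plan} on a version space $S\subseteq S_0$ is a partial tree with
at most $k+k/\delta$ internal nodes and all paths of cost at most $s$, together
with an $s$-vector at each leaf. Suppose $h$ reaches the leaf with version
space $V$ and vector $x$. Its \emph{score} is $z(h)=1$ if $V$ is $s$-easy, and
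$z(h)=\min\{1,x_V(h)\}$ otherwise. The \emph{value} of the plan for
$U\subseteq S$ is $\sum_{h\in U}\pi(h)z(h)$. Although plans have bounded size,
they can compete with arbitrary trees.

\begin{lemma}\label{plan}
An $s$-plan of maximum value for $U$ can be found in polynomial time. Its value
is at least $\pi(U\cap G)$ for every $s$-feasible set $G$.
\end{lemma}
\begin{proof}
There are at most $(mn+1)^{k+k/\delta}$ partial trees to try. At each leaf,
linear programming decides whether the leaf is easy and finds the best
$s$-vector. It remains to exhibit a plan in which every object of $G\cap S$
has score $1$.

Let $T^*$ identify every object of $G$ at cost at most $s$. Add empty leaves so
that each internal node has a child for every answer. We walk down $T^*$,
asking some of its questions and postponing the others. The state consists of a
node $u$ of $T^*$, the actual version space $V$, and the set $F$ of postponed
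questions. We start at the root with $V=S$ and $F=\emptyset$, and maintain the
invariant
\[
\text{every object of }V\setminus\textstyle\bigcup_{q\in F}X_q(V)
\text{ reaches $u$ in $T^*$.}
\]
Stop if $V$ is light, if $u$ is a leaf, or if the question $q$ at $u$ would
bring the cost of the path in $T^*$ above $s$. Otherwise make one of two moves.
If $q$ is not $s$-cheap, or has at least two heavy classes in $V$, ask it and
continue in each nonempty class with the corresponding child of $u$. This
preserves the invariant by (O1). In the remaining case add $q$ to $F$ and go to
the child for its heavy class, or to any child if it has none. This preserves
the invariant by the definition of $X_q(V)$.

On stopping, give the leaf $V$ the indicator vector of $F$, which is an
$s$-vector. The questions asked also cost at most $s$. If $V$ is light, it is
easy. If $u$ is a leaf, at most one object reaches $u$, so again $V$ is easy.
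In the third case no object of $G$ reaches $u$, so $F$ covers all of $G\cap V$.
Hence all objects of $G\cap S$ have score $1$.

Finally we count internal nodes. They are all heavy. The heavy nodes form a
subtree whose leaves are disjoint heavy sets, so it has fewer than $k$ leaves.
Thus fewer than $k$ nodes have two or more heavy children. Each of the fewer
than $k$ maximal paths from the root of this subtree contains at most
$1/\delta$ questions that are not $s$-cheap. The total is at most $k+k/\delta$.
\end{proof}

Call $(U,s)$ \emph{promising} at the current version space if the best $s$-plan
for $U$ has value greater than $\gamma\pi(U)$. If it is not promising, then
$\pi(U\cap G)\le\gamma\pi(U)$ for every $s$-feasible $G$, and therefore
\begin{equation}\label{bad}
\pi(U)\le\frac{\pi(U\setminus G)}{1-\gamma},\qquad
\pi(U\cap G)\le2\gamma\,\pi(U\setminus G).
\end{equation}
To \emph{attempt} a promising pair, follow its best plan to a leaf $V$. If $V$
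is not $s$-easy, also ask the questions given by Lemma~\ref{cover} for the
leaf's vector, the sets $X_q(V)$, the measure $\pi$ on $U\cap V$, and $K=2$.
The attempt \emph{succeeds} if the resulting version space is $s$-easy. It
costs at most $3s$. By (O2), the targets in $U$ on which it succeeds have mass
at least half the value of the plan, and so at least $\gamma\pi(U)/2$.

\paragraph{One phase.}
Phase $i$ has budget $t=t_i$. Below, $S$ always denotes the current version
space. The phase returns two sets $Y\subseteq Z\subseteq S$. Whenever it
finishes at some level, it immediately returns $Y=Z=S$.

\begin{enumerate}
\item Repeat $R$ times. If $(S,s)$ is promising for no
$s\in\{t_0,\dots,t_i\}$, return $Y=Z=\emptyset$. Otherwise attempt $(S,s)$ for
the least such $s$, and on success finish at level $s$.
\item Follow the best $t$-plan for $U=S$ to a leaf $V$ with vector $x$. If $V$
is $t$-easy, finish at level $t$. Otherwise put
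\[
Y'=\{h\in V:x_V(h)\ge1-\eta\},\qquad Z'=\{h\in V:x_V(h)\ge1-2\eta\}.
\]
\item Repeat $R$ times. If $(S\setminus Y',t)$ is not promising, go to Step 4.
Otherwise attempt it, and on success finish at level $t$.
\item Ask the questions given by Lemma~\ref{cover} for the vector
$x/(1-2\eta)$, the sets $X_q(V)$, the measure $v$ on $Z'$, and $K=k$. Here $V$
and $x$ are those of Step 2. Return $Y=S\cap Y'$ and $Z=S\cap Z'$.
\end{enumerate}

The phase \emph{misses} $h\in S_0$ if $h\notin Y$ when the target is $h$.

\begin{lemma}\label{phase}
A phase with budget $t$ has the following properties.
\begin{enumerate}
\item[(i)] It costs at most $\lambda t$, and $Z$ is light.
\item[(ii)] For each $h\in Y$ we can compute $y\ge0$, supported on $t$-cheap
questions, such that $\sum_qy_q\le1$ and $\sum_{q:q(g)\ne q(h)}y_q\ge\eta$ for
every $g\in S\setminus Z$.
\item[(iii)] For every $t$-feasible $G$, the missed objects in $G$ have mass at
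most $\eta^2\pi(S_0\setminus G)$.
\item[(iv)] Given that the target is in $S_0$, Step 2 is reached with
probability at most $\eta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The cost is at most
\[
(6R+1)t+\frac{(1+\ln k)t}{1-2\eta}\le\big(6R+3+(1+3\eta)\ln k\big)t\le\lambda t.
\]
Lightness of $Z$ needs an argument only after Step 4. The scaled vector covers
every object of $Z'$ fully, so the part of $Z'$ left uncovered has $v$-measure
at most $1/k$. By (O2), either $S$ is light or $Z$ lies in this part.

(ii) If $Z=S$, take $y=0$. Otherwise the phase ended in Step 4. Put
$y_q=x_q/x_V(h)$ if $h\in X_q(V)$, and $y_q=0$ otherwise, so that
$\sum_qy_q=1$. If $y_q>0$ and $q(g)=q(h)$, then $g\in X_q(V)$. For
$g\in S\setminus Z$ such questions therefore have total weight at most
\[
\frac{x_V(g)}{x_V(h)}\le\frac{1-2\eta}{1-\eta}\le1-\eta.
\]

(iii) An object can be missed in three ways. It may lie in a set $U=S$ at which
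Step 1 returns empty sets. It may lie in a set $U=S\setminus Y'$ at which
Step 3 is left early. In both cases $(U,t)$ is not promising. These sets $U$,
taken over all branches of the phase, are disjoint. By \eqref{bad} their
objects in $G$ have total mass at most
$2\gamma\pi(S_0\setminus G)=\eta^2\pi(S_0\setminus G)/2$.

The third possibility is that the object lies outside $Y'$ and all $R$ attempts
of Step 3 fail. If Step 2 starts from $S$, Lemma~\ref{plan} gives
$\sum_{h\in S}\pi(h)(1-z(h))\le\pi(S\setminus G)$. Objects that enter Step 3
outside $Y'$ have $1-z(h)>\eta$. Over all branches, their mass is thus at most
$\pi(S_0\setminus G)/\eta$. Each attempt succeeds on at least a $\gamma/2$
fraction of the part of this mass in its version space. The mass that fails $R$
times is therefore at most
$(1-\gamma/2)^R\pi(S_0\setminus G)/\eta\le\eta^2\pi(S_0\setminus G)/2$.

(iv) Reaching Step 2 requires $R$ failed attempts, each of which has
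conditional success probability at least $\gamma/2$.
\end{proof}

\paragraph{Combining phases.}
We now choose $v$. Each object of the version space carries a weight $w(h)$,
initially $1$. We maintain $1\le w(h)\le n/k$ and $w(S)\le2n$. A phase is begun
only if $|S_0|\ge2$, and it uses
\[
v(h)=\frac{w(h)}{4n}+\frac1{2|S_0|}.
\]
Then $v(S_0)\le1$, and every light set $A$ satisfies
\begin{equation}\label{light}
w(A)\le\frac{5n}k,\qquad |A|-1\le\frac{2|S_0|}k\le\frac4k(|S_0|-1).
\end{equation}
After the phase we update
\[
w(h)\leftarrow\min\{n/k,\;kw(h)/10\}\quad(h\in Z),\qquad
w(h)\leftarrow\max\{1,\;w(h)/4\}\quad(h\in S\setminus Z).
\]
By \eqref{light} the new weight of $Z$ is at most $n/2$. That of $S\setminus Z$
is at most $n+n/2$, so the invariants persist.

Consider the version space $S$ at the end of $N$ consecutive phases. Let $L$
consist of the objects of $S$ that were outside $Z$ in at most $2\eta N$ of
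these phases. Let $L_0\subseteq L$ consist of those that were outside $Y$ in at
most $\eta N$ of them. The next lemma shows that little work is left for a
target in $L_0$.

\begin{lemma}\label{check}
Suppose the $N$ phases have budgets at most $t$. We can construct in polynomial
time a partial tree on $S$, with all paths of cost at most $2\eta^2t\ln n$,
that identifies targets of total mass at least $\pi(L_0\cap G)$ for every
$t$-feasible $G$.
\end{lemma}
\begin{proof}
We first show that $|L|\le2kN$. Suppose the weight of $g\in L$ is below $n/k$
after each of the $N$ updates. Then each update with $g\in Z$ multiplies it by
$k/10$, and each other update multiplies it by at least $1/10$. Since
$k^\eta\ge10$, its final value is at least
\[
k^{(1-2\eta)N}10^{-N}\ge k^{(1-3\eta)N}\ge n,
\]
a contradiction. So each member of $L$ has weight $n/k$ after one of the
updates. At any time at most $2k$ objects in the version space have this
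weight, which proves the claim.

Hence $L$ has only $n^{O(k)}$ subsets. Round all costs up to multiples of
$t/n$. Among partial trees on $L$ with rounded path costs at most $2t$, find
one maximizing the mass of the objects in $L_0$ that it separates from all
other members of $L$. This is a dynamic program whose states are a subset of
$L$ and one of $2n+1$ remaining budgets, and whose moves are the questions that
split the subset. Now restrict a tree witnessing that $G$ is $t$-feasible to
$L$, and delete the questions that do not split. Every path has fewer than $n$
questions, so rounding adds at most $t$ to its cost. The optimum of the dynamic
program is therefore at least $\pi(L_0\cap G)$.

Follow the optimal partial tree, stopping if the answers rule out all of $L$.
If it isolates some $h\in L_0$ within $L$, we still have to separate $h$ from
$S\setminus L$. Add up the vectors $y$ of Lemma~\ref{phase}(ii) over the phases
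in which $h\in Y$, and divide by $\eta^2N$. For each $g\in S\setminus L$, more
than $\eta N$ phases have both $h\in Y$ and $g\notin Z$. The resulting vector
thus puts weight at least $1$ on questions separating $g$ from $h$. Its cost is
at most $\delta t/\eta^2=\eta^2t$, and each question in its support costs at
most $\delta t\le\eta^2t$.

Apply Lemma~\ref{cover} to the sets $\{g\in S\setminus L:q(g)\ne q(h)\}$, with
counting measure and $K=n$. Fewer than one object is left uncovered, so asking
the resulting questions identifies $h$ if it is the target. The total cost is
at most $2t+(1+\ln n)\eta^2t\le2\eta^2t\ln n$.
\end{proof}

We call this partial tree a \emph{check}. Let $d=\lceil\eta N\rceil$. The full
strategy runs phases $0,1,2,\dots$. For every multiple $j\ge0$ of $d$, it
follows phase $j+N-1$ by the check for phases $j,\dots,j+N-1$, with
$t=t_{j+N-1}$. It stops when a phase or a check ends with a single object. Let
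$T$ be its tree, and let the random variable $\tau$ be the budget of the last
phase begun.

The budgets of the phases begun sum to at most $(N+1)\tau$. The budgets of
successive checks grow by a factor of at least $1+\eta$, so all checks together
cost at most $3\eta\tau\ln n$. Consequently
\begin{equation}\label{total}
c_T\le\lambda(N+1)\tau+3\eta\tau\ln n\le(1+O(\eta))\,\tau\ln n.
\end{equation}

\begin{lemma}\label{tail}
For every $t>0$, $\Pr[\tau>e^{1+\eta}t]\le(1+\eta)\beta(t)$.
\end{lemma}
\begin{proof}
We may assume $t\ge c_{\min}$. Let $j$ be the least nonnegative multiple of $d$
with $t_j\ge t$. Then $t_{j+N-1}\le(1+1/N)^{N+d-1}t\le e^{1+\eta}t$. Let $G$ be
$t$-feasible with $\pi(G)=1-\beta(t)$. It is also $t_i$-feasible for all
$i\ge j$.

The version spaces from which a given phase can start are disjoint. By
Lemma~\ref{phase}(iii), each of the phases $j,\dots,j+N-1$ misses objects of
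$G$ of total mass at most $\eta^2\beta(t)$. By Markov's inequality, the objects
of $G$ missed in more than $\eta N$ of these phases have mass at most
$\eta\beta(t)$. Every other object of $G$ is either identified before the check
that follows phase $j+N-1$, or belongs to the set $L_0$ of its version space at
that check. Sum Lemma~\ref{check} over these version spaces. The mass
identified by the end of the check is at least $\pi(G)-\eta\beta(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{tail} with $t=nc_{\max}$ shows that every run stops within
$O(N\log(nc_{\max}/c_{\min}))$ phases. The budgets and weights have polynomial
bit length, and each phase and check takes polynomial time. We obtain $T$ by
simulating the $n$ possible targets.

For small enough $\eta$, part (a) follows from \eqref{total} and
Lemma~\ref{tail}. Lemmas~\ref{norm} and~\ref{tail} give
\begin{equation}\label{taunorm}
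\|\tau\|_p\le(1+\eta)e^{1+\eta}C_p^*\le4C_p^*,
\end{equation}
which with \eqref{total} proves (c). For (b), let $1\le p\le\eta^2N$. This
includes the claimed range with $\kappa=\eta^2/\ln k$. We divide the cost into
three parts.

\medskip\noindent\textbf{Part one: finishing in Step 1.}
By \eqref{light}, each phase that finishes divides $|S|-1$ by at least $k/4$. A
run therefore has at most $1+\ln n/\ln(k/4)\le N+1$ such phases. Let $\sigma$
be the largest level attempted in Step 1 during the run, or $0$ if there is
none. This part costs at most $\lambda(N+1)\sigma$.

If $\sigma>t_j$, the run visits a version space $S$ at which $(S,t_j)$ is found
not to be promising. The first such version spaces on different branches are
disjoint. Applying \eqref{bad} with a $t_j$-feasible set of largest mass gives
$\Pr[\sigma>t_j]\le\beta(t_j)/(1-\gamma)$. For $t\ge c_{\min}$ some $t_j$ lies
in $[t,(1+1/N)t]$, and for smaller $t$ we have $\beta(t)=1$. Hence
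\[
\Pr[\sigma>(1+1/N)t]\le\beta(t)/(1-\gamma)\qquad\text{for all }t>0.
\]
By Lemma~\ref{norm}, this part has norm at most $(1+O(\eta))C_p^*\ln n$.

\medskip\noindent\textbf{Part two: attempts in Step 1, and checks.}
These cost at most $3R(N+1)\tau+3\eta\tau\ln n$. Since $3R\le\eta\ln k$, their
norm is $O(\eta)C_p^*\ln n$ by \eqref{taunorm}.

\medskip\noindent\textbf{Part three: Steps 2 to 4.}
Let block $a\ge0$ consist of phases $aN,\dots,aN+N-1$, and let $J_a$ count
those that reach Step 2. This part costs at most $e\lambda\sum_at_{aN}J_a$.
Put $\xi=p/(\eta^2N)\le1$. Conditional on any history at which block $a$
begins, Lemma~\ref{phase}(iv) gives
\[
\E\,e^{\xi J_a}\le\big(1+\eta^2(e^\xi-1)\big)^N\le e^{2\xi\eta^2N}=e^{2p}.
\]
As $y^p\le(p/(e\xi))^pe^{\xi y}$ for $y\ge0$, the conditional expectation of
$J_a^p$ is at most $(e\eta^2N)^p$. Let $W=\max_at_{aN}J_a$. Using
$t_{(a+1)N}\ge2t_{aN}$, we get
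\[
\E\,W^p\le(e\eta^2N)^p\;\E\sum_{a\text{ begun}}t_{aN}^p
\le2(e\eta^2N)^p\,\E\,\tau^p.
\]
If block $a$ comes $l$ blocks before the last one begun, then
$t_{aN}J_a\le\min\{W,2^{-l}N\tau\}\le2^{-l/2}\sqrt{WN\tau}$. Summing over $l$
and applying the Cauchy--Schwarz inequality,
\[
\Big\|\sum_at_{aN}J_a\Big\|_p\le4\sqrt{N\|W\|_p\|\tau\|_p}
\le4\sqrt{2e}\;\eta N\|\tau\|_p.
\]
So this part also has norm $O(\eta)C_p^*\ln n$.

\medskip
Adding the three parts and taking $\eta$ small enough proves (b).
\end{proof}

\section{Known Budget Bound}

The factor $e$ disappears when the budget is part of the input.

\begin{theorem}\label{known}
For every $\epsilon>0$ there is a deterministic polynomial time algorithm that,
given $t>0$ and an instance with sufficiently large $n$, returns a query tree
$T$ with
\[
\Pr[c_T>(1+\epsilon)\,t\ln n]\le(1+\epsilon)\beta(t).
\]
\end{theorem}
\begin{proof}
Set $t_i=t$ for all $i$. Lemmas~\ref{phase} and~\ref{check} do not use the
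growth of the budgets. Run $N$ phases and one check, at total cost at most
$(\lambda N+2\eta^2\ln n)t\le(1+O(\eta))t\ln n$. The second paragraph of the
proof of Lemma~\ref{tail} shows that mass at least $1-(1+\eta)\beta(t)$ has
then been identified. Complete the tree arbitrarily.
\end{proof}

\section{Matching Lower Bounds}

\begin{theorem}\label{hard}
For every $\epsilon\in(0,1)$ there is a constant $\kappa'$ such that, unless
$\mathsf P=\mathsf{NP}$, no polynomial time algorithm achieves any one of the
following guarantees on all sufficiently large instances with yes or no
questions.
\begin{enumerate}
\item[(a)] $\Pr[c_T>(e-\epsilon)\,t\ln n]\le n\beta(t)$ for every $t>0$.
\item[(b)] $\E\,c_T\le(1-\epsilon)\,C_1^*\ln n$.
\item[(c)] $\|c_T\|_p\le(e-\epsilon)\,C_p^*\ln n$ for every $1\le p\le\kappa'\ln n$.
\item[(d)] $\Pr[c_T>(1-\epsilon)\,t\ln n]\le n\beta(t)$ for a given $t$.
\end{enumerate}
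\end{theorem}

The new statements are (a) and (c). Parts (b) and (d) come from the usual
embedding of set cover, as in \cite{cpram}, and are included for completeness.
The obstacle is computational. Running optimal trees for the budgets
$2^ic_{\min}$ in turn, each truncated at its budget, gives
$\Pr[c_T>4t]\le\beta(t)$ for all $t$.

We use the theorem of Dinur and Steurer \cite{ds}: for every $\alpha>0$, it is
NP-hard to approximate unweighted set cover on $\nu$ elements within a factor
$(1-\alpha)\ln\nu$.

\begin{proof}
Choose a rational $\theta>1$, then an integer $r$, and then an integer $B\ge2$
so that
\[
\rho:=\theta^2\Big(1+\frac1{r\ln\theta}\Big)\Big(1-\frac\epsilon e\Big)<1,
\qquad e^{1/B}\big(1+2\theta^re^{1-B}\big)\le\theta.
\]
Put $\kappa'=B^{2r+1}$.

Given a set cover instance on $\nu$ elements, take $\lceil\ln\nu\rceil^2$
disjoint copies. Let $\Omega$ be the new universe and $K\ge\ln^2\nu$ its
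optimum. An approximate cover of $\Omega$ yields, in its best copy, a cover of
the original instance with no worse ratio.

Class $i$ consists of the objects $(\omega,i)$ with $\omega\in\Omega$, for
$1\le i\le r$. One more object $h_0$ forms class $r+1$. Thus
$\ln n=(1+o(1))\ln\nu$. Give the objects distinct binary names of length
$\ell=\lceil\log_2n\rceil$, and put $K'=K+\ell=(1+o(1))K$. For each set $A$ of
the instance and each \emph{level} $j\in\{1,\dots,r\}$ there are $\ell+1$
questions of cost $\theta^j$. One asks whether the target is in
$A\times\{1,\dots,j\}$. Each of the others asks whether the target is in this
set and has a specified bit equal to $1$. All answers for $h_0$ are no.

Each object of class $i\ge2$ has probability $n^{-B^{2i}}$, and class $1$
shares the remainder equally. For large $n$ and each $i\le r$, every object of
class $i$ then has probability at least $n^{-B^{2i}}$, and the later classes
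have total probability at most $n^{1-B^{2i+2}}$.

Let $T_i$ ask the membership questions of an optimal cover at level $i$, and
then at level $r$. At the first yes it identifies the target with the
corresponding $\ell$ bit questions. If no yes occurs, the target is $h_0$. This
tree costs at most $K'\theta^i$ on classes $1,\dots,i$ and at most
$2K'\theta^r$ on every object.

Put $\Lambda=\theta(e-\epsilon)K'\ln n$. We claim that a tree $T$ satisfying
(a) or (c) has
\begin{equation}\label{deadline}
c_T(h)\le\Lambda\theta^i\qquad\text{for every $i\le r$ and every $h$ in class $i$.}
\end{equation}
Under (a), this follows from
$n\beta(K'\theta^i)\le n^{2-B^{2i+2}}<\pi(h)$. Under (c), take
$p=B^{2i+1}\ln n$. Then
\[
\|c_T\|_p\ge\pi(h)^{1/p}c_T(h)\ge e^{-1/B}c_T(h),\qquad
C_p^*\le\|c_{T_i}\|_p\le K'\theta^i+2K'\theta^re^{1-B},
\]
and \eqref{deadline} follows from the choice of $B$.

Now follow the path of $h_0$ in $T$. Let its $a$th question have level $j_a$,
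and let $y_a$ be the total cost of its first $a$ questions. Define
\[
F_i=\{a:j_a\ge i,\ y_a\le\Lambda\theta^i\}\qquad(1\le i\le r).
\]
Every object of class $i$ leaves this path by answering yes. By
\eqref{deadline} it does so at an index in $F_i$. The sets underlying the
questions indexed by $F_i$ therefore cover $\Omega$.

We show that one of these covers is small. Put
$y_a'=\max\{y_a,\Lambda\theta\}$. If $a\in F_i$, then
$y_a'/\Lambda\le\theta^i\le\theta^{j_a}$. Since $\ln x\le x/e$, the number of
such $i$ is at most
\[
\max\Big\{0,\ \log_\theta\frac{\Lambda\theta^{j_a+1}}{y_a'}\Big\}
\le\frac{\theta\Lambda}{e\ln\theta}\cdot\frac{\theta^{j_a}}{y_a'}.
\]
Only indices with $y_a\le\Lambda\theta^r$ occur, and
$\theta^{j_a}=y_a-y_{a-1}$. Hence
\[
\sum_{i=1}^r|F_i|
\le\frac{\theta\Lambda}{e\ln\theta}
\int_0^{\Lambda\theta^r}\frac{dy}{\max\{y,\Lambda\theta\}}
\le\frac{\theta\Lambda}{e\ln\theta}\,(1+r\ln\theta).
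\]
So $\min_i|F_i|\le\rho K'\ln n=(\rho+o(1))K\ln\nu$. We can find such a cover
without knowing $K$. For each $i$, collect the sets of the questions of level
at least $i$ along the path until they cover $\Omega$, and output the smallest
collection. As $\rho<1$, this implies $\mathsf P=\mathsf{NP}$ by \cite{ds}.

For (b) and (d), use the same objects and questions with $r=1$ and unit costs.
Give $h_0$ probability $1-1/n$ and share the rest equally. The tree $T_1$ shows
that $C_1^*\le K'$ and $\beta(K')=0$. In any tree $T$, the path of $h_0$ gives
a cover of size at most $c_T(h_0)$. Under (b), or under (d) with $t=K'$, this
is at most $(1-\epsilon+o(1))K\ln\nu$. For (d) we try all integers
$t\le|\Omega|+\ell$ and keep the smallest cover.
\end{proof}

\section{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|lll|}
\hline
 & Prior & Criterion & Factor\\
\hline
Guillory, Bilmes \cite{gb} & any & mean & $12\ln(1/\pi_{\min})$\\
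Gupta et al.\ \cite{gnr} & any & mean & $O(\log n)$\\
Zhuo, Nagarajan \cite{zn} & any & mean & $8(1+\ln n)$\\
Cicalese et al.\ \cite{cls} & any & mean and maximum & $O(\log n)$\\
Szyfelbein \cite{sz} & uniform & mean and maximum & $7.3\log_2n$ and $3.65\log_2n$\\
Al-Thani et al.\ \cite{acn} & uniform & all $L_p$, $p<\infty$ & $(p+1)^{1+1/p}(1+\ln n)$\\
Theorem~\ref{main}(b) & any & all $L_p$, $p\le\kappa\ln n$ & $(1+\epsilon)\ln n$, tight\\
Theorem~\ref{main}(a),(c) & any & all budgets, all $L_p$ & $(e+\epsilon)\ln n$, tight\\
\hline
\end{tabular}
\caption{Polynomial time guarantees for arbitrary costs and answer sets. The
guarantee for budgets allows a factor $1+\epsilon$ in the failure probability.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. Theorem~\ref{old} built on the
analyses of Kosaraju et al.\ \cite{kpb} and Dasgupta \cite{das} for unit costs.
Gupta et al.\ \cite{gnr} first removed the dependence on both costs and prior.
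Smaller factors for the mean are known in special cases. Adler and Heeringa
\cite{ah} obtain leading constant $1$ for a uniform prior and binary questions,
and Li et al.\ \cite{llm} obtain $O(\log n/\log\log n)$ when costs are uniform
as well.

The work nearest in aim to ours is that of Al-Thani, Cui and Nagarajan
\cite{acn}, who bound all moments of the greedy policy for adaptive submodular
cover \cite{gk}. Their factor for the $L_p$ norm grows with $p$, and for general
priors that framework brings in $\log(1/\pi_{\min})$. Their proof and that of
\cite{zn} compare probabilities of not having finished through integral
inequalities. Theorem~\ref{main}(a) compares them at each budget separately.

Several of our tools have earlier sources. Following the large answer classes
through an optimal tree is a standard argument \cite{gnr,zn,sz}. Enumerating a
few choices before covering greedily appears in \cite{kmn}. Multiplicative
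weights are used to produce a short candidate list in noisy search \cite{eks}.
Geometric budgets and the constant $e$ are familiar from randomized online
bidding and incremental approximation \cite{ckny,lnrw}, and the count in
Theorem~\ref{hard} is a form of the bidding lower bound. Here a deterministic
strategy attains $e$ because a cover can be assembled from small pieces bought
at different budgets. What makes this possible for query trees is
Lemma~\ref{phase}, together with the deferred separation in Lemma~\ref{check}.

\section{Implications}

For active learning, suppose some strategy finishes within budget $t$ with
probability $1-\alpha$. Our tree finishes within $(e+\epsilon)t\ln n$ with
probability at least $1-(1+\epsilon)\alpha$, without being told $t$ or
$\alpha$. This holds however small $\alpha$ is, and it covers multiclass,
partial label and batch queries when they are listed explicitly.

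For search and coding, the same statement controls all percentiles of lookup
time or word length in one tree. More generally, integrating
Theorem~\ref{main}(a) shows that every nondecreasing loss $\phi\ge0$ satisfies
\[
\E\,\phi\Big(\frac{c_T}{(e+\epsilon)\ln n}\Big)
\le(1+\epsilon)\min_{T^*}\E\,\phi(c_{T^*}).
\]
By Theorems~\ref{main}(b) and~\ref{hard}(b), this protection requires no loss
in the leading term of the guarantee for the mean.

\section{Open Problems}

The exponent of our running time grows very quickly as $\epsilon$ decreases,
so the algorithm settles the approximation threshold but is not practical. Can
a simple greedy rule attain the same constants? The lower bound $e\ln n$ uses
questions of different costs, and we do not know the threshold for unit costs.
We also do not know whether the factor $1+\epsilon$ on the failure probability
can be removed with only a logarithmic increase in the budget. Finally, the
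best leading constant for all $p\le x\ln n$ tends to $1$ as $x\to0$ and to $e$
as $x\to\infty$. Its value for intermediate $x$ remains to be determined.

\end{document}
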